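\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{\textsc{Theorem}}[section]
\newtheorem{proposition}[theorem]{\textsc{Proposition}}
\newtheorem{lemma}[theorem]{\textsc{Lemma}}
\newtheorem*{definition*}{\textsc{Definition}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{\bfseries The Limits of Curve Design Against Just-in-Time Liquidity:\\ The Constant Product Is Worst-Case Optimal as Fees Vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capponi, Jia, and Zhu showed that in a constant product pool with fee $f$, an ever-present monopolist just-in-time (JIT) liquidity provider crowds out passive providers when the trader's private value shock is below $(\sqrt f+\sqrt{1+f})^2$. We ask whether another pricing curve can lower this threshold. Fees are shared pro rata, all providers use the same curve, and we take the worst case over the asset price and the direction of trade. We prove that as $f\to0$, the best threshold over all curves with finite reserves is $1+(2+o(1))\sqrt f$, which the constant product attains. The bound needs no smoothness and covers curves on which equilibria are multiple or discontinuous. Among curves with a positive continuous liquidity density and unique equilibrium outcomes, the constant product is exactly optimal at every fee, and it is the only optimal curve. If the price is known in advance, a suitable curve brings the threshold arbitrarily close to the no-trade bound $1+f$.
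\end{abstract}

\section{Introduction}

An automated market maker (AMM) depends on passive liquidity providers (LPs), who bear losses to informed traders in return for fees from uninformed ones. A just-in-time (JIT) LP sees an uninformed order before it executes and joins the pool for that order alone. \citet{CJZ} show that its presence can lower passive fee revenue enough to empty the pool. In their constant product pool with fee rate $f$, a JIT LP that always arrives crowds out the passive LPs when the trader's private value shock $\zeta_U$ is below
\[
\zeta^\star(f)=\bigl(\sqrt f+\sqrt{1+f}\bigr)^2=1+2\sqrt f+O(f).
\]
The square root makes this range wide. At a fee of 0.3\%, it includes every active trader whose shock is below 11.5\%.

The remedies they propose change how fees are shared or how JIT LPs compete. An exchange also chooses its pricing curve, and the curve determines how much a JIT LP deposits. Can a better curve shrink the range in which the paradox occurs?

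We study this question in their baseline game, with one JIT LP that always arrives and with pro-rata fees. Their threshold holds at every asset price and for both buys and sells, and we require the same of any alternative curve. Our main result, Theorem~\ref{thm:all}, shows that neither the square root nor the constant $2$ can then be improved as $f\to0$. It applies to every curve with finite reserves, including curves tailored to the fee, bounded price ranges, and discrete order books.

For curves with a positive continuous liquidity density and unique equilibrium outcomes, we obtain an exact answer at every fee (Theorem~\ref{thm:regular}). Each shock between $1+f$ and $\zeta^\star(f)$ causes crowding out somewhere in every price band of an explicit width. At the shock $\zeta^\star(f)$, only the constant product avoids crowding out at all prices and in both directions. These results follow from a conservation law. The passive LPs' share of a buy and their share of the opposite sell satisfy an identity in which the curve does not appear.

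The obstacle is that the curve must serve many prices. If the designer knows the price, the threshold can be brought arbitrarily close to $1+f$ (Proposition~\ref{prop:peg}).

\subsection{Literature Review}

The closest work is \citet{CJZ}, whose game and benchmark threshold we use. Their Proposition A.14 ties crowding out to the slope of the JIT LP's best response, and our proof for regular curves starts from a version of this criterion. The criterion is local. It does not decide the outcome when a player can jump to a distant action, which is the main difficulty in Theorem~\ref{thm:all}.

\citet{Trotti} optimize the position of a JIT LP facing a given swap in a concentrated liquidity pool. \citet{Bayraktar} study a Stackelberg game between a mean field of LPs and a JIT bot. \citet{Wan} and \citet{Xiong} document JIT liquidity on Uniswap, and \citet{Sadeghi} measure the gap between active and passive returns. We know of no earlier lower bound on the crowding-out threshold that holds across curves.

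Our results also belong to the literature on curve design. \citet{CJ} choose curvature to balance arbitrage losses against trading activity, and \citet{Goyal} fit the curve to beliefs about future prices. We describe a curve by the liquidity it offers at each price, following \citet{Goyal} and \citet{Milionis}. \citet{Schlegel} show that the constant product is best for traders within an axiomatically defined family, and \citet{Assmann} derive it from invariance and symmetry axioms. Our characterization assumes neither symmetry between the coins nor invariance to their units.

\subsection{Institutional Details}

In a pool with fungible shares, such as Uniswap v2, a deposit scales the whole curve. A JIT LP chooses the size of its position, and the protocol fixes its shape. This is the setting we study, and it corresponds to the common price range in \citet{CJZ}. We do not model JIT LPs who choose their own ranges.

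\section{Model}

We use the game of \citet{CJZ} with JIT arrival probability $\pi=1$ and a general pricing curve.

\subsection{Automated Market Maker}

A \emph{curve} is a nonzero Borel measure $\Lambda$ on $\R$ with $\int e^{-|s|/2}\Lambda(ds)<\infty$. As the log price crosses $ds$, one unit of liquidity exchanges $e^{-s/2}\Lambda(ds)$ risky coins against $e^{s/2}\Lambda(ds)$ stable coins. The integrability condition says that reserves are finite. Multiples of Lebesgue measure give the constant product, and atoms are limit orders.

The pool starts at the fundamental price $p=e^u$. We consider only prices that are not atoms of $\Lambda$, so that the price determines the reserves. We value coins at $p$ and divide all values by $\sqrt p$. For a buy, the pool then accepts input of value $e^{s/2}\Lambda(u+ds)$ at the rate $e^{-s}$, for $s>0$. For a sell, $\Lambda(u-ds)$ replaces $\Lambda(u+ds)$.

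Let $g(x)$ be the value paid out for an input of value $x$. Input beyond the pool's capacity returns nothing. The function $g$ is concave, nondecreasing and bounded, with $g(0)=0$ and $g'\le1$.

\subsection{Sequential Game}

Normalize passive liquidity to one. An uninformed trader arrives with private value $\zeta_Up$ (a buyer) or $p/\zeta_U$ (a seller), where $\zeta_U>1+f$ and $f>0$. He submits an order of value $q$ and pays a fee $fq$. The JIT LP observes the order and deposits $\nu$ units of liquidity. The passive LPs therefore absorb the \emph{passive volume} $x=q/(1+\nu)$. The JIT LP withdraws, and an arbitrageur restores the price. Passive fee revenue is $\mathcal R=f(x+g(x))$, which is strictly increasing in $x$.

We allow the limit $\nu=\infty$, that is, $x=0$. This covers the small shocks at which the JIT LP has no finite best response.

The JIT LP does not serve informed orders, so it has no effect on the passive LPs' adverse selection cost. As in \citet{CJZ}, its effect on their entry decision is therefore determined by $\mathcal R$.

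\subsection{Strategies and Utilities}

Define the pool's average margin and the trader's reservation margin by
\[
m(x)=1+f-\frac{g(x)}x,\qquad w=(1+f)\Bigl(1-\frac1{\zeta_U}\Bigr),
\]
with $m(0)=m(0+)$. Up to positive constants, the utilities are
\[
u_J=(q-x)\,m(x),\qquad u_T=q\,(w-m(x)).
\]
An \emph{equilibrium outcome} is a pair $(q,x)$ that maximizes $u_T$ subject to $x\in[0,q]$ being a best response to $q$. Such outcomes exist. They include the outcome of every pure subgame-perfect equilibrium, whatever the tie-breaking rule (Lemma~\ref{lem:basic}). Without the JIT LP we have $x=q$, and we write $x_0$ for the trader's smallest optimal order.

\begin{definition*}
Fix a price, a direction and a shock. The JIT LP \emph{complements} the passive LPs if some equilibrium outcome has $x\ge x_0$. Otherwise it \emph{crowds them out}. The \emph{threshold} $\zeta^\star(\Lambda,f)$ is the infimum of those $\zeta\ge1+f$ such that the JIT LP complements for all $\zeta_U>\zeta$, at every price and in both directions.
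\end{definition*}

Crowding out thus means that passive revenue falls in every equilibrium. Requiring both directions amounts to requiring every mix of buyers and sellers.

\section{The Optimal Threshold Among Regular Curves}

Call a curve \emph{regular} at fee $f$ if it has a positive continuous density and its equilibrium outcome is unique at every price, in both directions, for every $\zeta_U\le\zeta^\star(f)$. The constant product is regular and has threshold $\zeta^\star(f)$. This is the case $\pi=1$ of Theorem 3.3 in \citet{CJZ}, which we verify under our conventions in Appendix~\ref{app:regular}.

\begin{proposition}\label{prop:law}
Let $\Lambda$ have a positive continuous density, and let $u<v$. Suppose that, with the JIT LP best responding, a buy at fundamental price $e^u$ moves the pool to $e^v$, and a sell at fundamental price $e^v$ moves it to $e^u$. Then the passive shares $x/q$ of the two orders, $\sigma_B$ and $\sigma_S$, satisfy
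\[
(1+K\sigma_B)(1+K\sigma_S)=e^{v-u},\qquad K=(1+f)e^{v-u}-1 .
\]
\end{proposition}

The curve affects the two shares only through the average price of its liquidity in $[u,v]$. Moving liquidity toward the top of the interval lowers the passive share of the buy and raises that of the sell.

\begin{theorem}\label{thm:regular}
Let $f>0$ and let $\Lambda$ be regular at $f$.
\begin{itemize}
\item Let $1+f<\zeta_U<\zeta^\star(f)$, and put
\[
\tau=\log\frac{\zeta_U}{1+f},\qquad \kappa=\frac{f-(\sqrt{\zeta_U}-\sqrt{1+f})^2}{\zeta_U-1}>0 .
\]
Every closed interval of log prices of length $\tau(1+1/\kappa)$ contains a price at which the JIT LP crowds out the passive LPs in at least one direction.
\item If the JIT LP complements at $\zeta_U=\zeta^\star(f)$ at every price and in both directions, then $\Lambda$ is the constant product.
\end{itemize}
Consequently $\zeta^\star(\Lambda,f)\ge\zeta^\star(f)$, with equality if and only if $\Lambda$ is the constant product.
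\end{theorem}

Complementarity requires that the JIT LP's share not fall as the order grows. Below $\zeta^\star(f)$, imposing this on buys and sells together forces the liquidity in a sliding price window to shift steadily toward the top of the window. That cannot continue for long. For example, take $f=0.003$ and $\zeta_U=1.02$, as in the numerical illustration of fee reallocation in \citet{CJZ}. Every regular curve then exhibits crowding out somewhere in every band $[p,1.15p]$.

\section{A Sharp Lower Bound for All Curves}

Regularity is a real restriction. When liquidity is uneven, the trader may push through a thin stretch of the curve to reach a point where the JIT LP is more generous. Passive volume can then exceed $x_0$ even though the local criterion predicts crowding out. A designer might try to exploit this with a fine pattern of gaps and limit orders. To first order, no such pattern helps.

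\begin{theorem}\label{thm:all}
For every $\varepsilon\in(0,1)$ there is $f_0>0$ with the following property. If $0<f<f_0$, then for every curve $\Lambda$ there are a price, a direction and a shock
\[
\zeta_U\in\bigl[\,1+(2-\varepsilon)\sqrt f,\ 1+\varepsilon\,\bigr]
\]
at which the JIT LP crowds out the passive LPs. Hence
\[
\inf_\Lambda\zeta^\star(\Lambda,f)=1+(2+o(1))\sqrt f\qquad\text{as }f\to0 .
\]
\end{theorem}

The proof works with the trader's equilibrium payoff, which stays continuous when his order jumps. We first show that complementarity implies an inequality that is linear in $\Lambda$. Averaging it over prices forces liquidity to be nearly uniform on windows of width $\sqrt f$.

Finer irregularities may remain, and they give the trader a bonus. For complementarity to hold below $1+(2-\varepsilon)\sqrt f$, the average bonus must grow with the distance between the initial price and the trader's limit price. We then show that a trader with the same limit price can collect almost the same bonus when the pool starts closer to it. These two facts contradict each other.

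\section{Curve Design at a Known Price}

The lower bounds concern curves that must serve a range of prices. For a pegged pair, the designer may care about only one.

\begin{proposition}\label{prop:peg}
For every $f>0$, every price $p$ and every $\zeta>1+f$, there is a curve for which the JIT LP complements the passive LPs at price $p$, in both directions, for all $\zeta_U\ge\zeta$.
\end{proposition}

The curve has a limit order on each side of the peg, followed by a power-law segment on which the JIT LP's share is constant. On that segment the JIT LP multiplies the trader's utility by a constant, so it does not change his preferred passive volume.

\section{Conclusion}

With an ever-present monopolist JIT LP and pro-rata fees, the threshold of \citet{CJZ} is the best that curve design can guarantee across prices and directions. This holds exactly among regular curves, and to first order in $\sqrt f$ among all curves. A substantially better guarantee requires another instrument, such as fee reallocation, competition between JIT LPs, or a curve recentered on the current price.

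We have not shown that the exact bound $\zeta^\star(f)$ holds for irregular curves at a fixed fee. We also leave open the optimal curve when $\pi<1$, and when the mix of buyers and sellers is known.

\appendix
\section{Proofs}

\subsection{Best Responses}

Fix a price and a direction. The function $C(x)=xm(x)=(1+f)x-g(x)$ is convex. The margin $m$ is continuous and nondecreasing, with $m\ge f$ and $m(\infty)=1+f$. Let $J(q)=\max_x(q-x)m(x)$. The constraint $x\le q$ can be dropped, since larger $x$ give negative utility. So $J$ is convex, and $m(x)$ is a subgradient of $J$ at $q$ whenever $x$ is a best response to $q$.

\begin{lemma}\label{lem:basic}
Equilibrium outcomes exist, are upper hemicontinuous in $w$, and include every pure subgame-perfect outcome. If $x>0$ is a best response to $q$, then $C$ is differentiable at $x$. Writing $M=C'(x)$ and $m=m(x)$, we have
\begin{equation}\label{eq:foc}
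M>m,\qquad q=\frac{xM}{M-m},\qquad J(q)=\frac{qm^2}{M}.
\end{equation}
\end{lemma}

\begin{proof}
Taking $x=\sqrt q$ shows that $J(q)/q\to1+f>w$. A best response has $m(x)\ge J(q)/q$, so large orders give the trader negative utility, locally uniformly in $w$. The best-response graph is closed, which gives existence and upper hemicontinuity.

Subgradients are monotone, so a strictly smaller order never meets a larger margin. By shading his order, the trader can therefore approach the payoff of any point of the graph, against any tie-breaking rule. This gives the third claim.

If $q>0$, then $J(q)\ge qf>0$, so $x<q$. The one-sided derivatives of $u_J$ at $x>0$ are $(q-x)(C'(x\pm)-m)/x-m$. The right derivative is at most zero and the left is at least zero. Since $C'(x-)\le C'(x+)$, both vanish, which gives \eqref{eq:foc}.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:law} and Theorem \ref{thm:regular}}\label{app:regular}

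\paragraph{The conservation law.} Let $L$ be the density of $\Lambda$. For $u<v$ put $\tau=v-u$ and
\[
\bar p=\frac{\int_u^ve^{s/2}L(s)\,ds}{\int_u^ve^{-s/2}L(s)\,ds},\qquad h(u,v)=\log\bar p-\frac{u+v}2 .
\]
Then $h$ is $C^1$ and $|h|<\tau/2$. Both orders have $M=1+f-e^{-\tau}=e^{-\tau}K$. The buy has $m=1+f-e^u/\bar p$, and the sell has $m=1+f-\bar p/e^v$. By \eqref{eq:foc} the passive share is $(M-m)/M$, so
\begin{equation}\label{eq:shares}
\sigma_B=\frac{e^{\tau/2-h}-1}{K},\qquad \sigma_S=\frac{e^{\tau/2+h}-1}{K}.
\end{equation}
This proves Proposition~\ref{prop:law}.

\paragraph{The constant product.} Here $g(x)=x/(1+x)$ after scaling. The unique best response is $x=0$ for $q\le f$, and it solves $(1+f)(1+x)^2=1+q$ otherwise. The trader's utility is
\[
q(w-1-f)+q\min\bigl\{1,\sqrt{(1+f)/(1+q)}\bigr\}.
\]
It is concave, strictly increasing on $[0,f]$, and strictly concave beyond $f$. So the curve is regular.

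For $x>0$ this utility equals $D(x)(wx-C(x))$, where $D(x)=q/x=f/x+(1+f)(2+x)$. The second factor is maximized at $x_0=\sqrt{\zeta_U/(1+f)}-1$. Hence the JIT LP complements if and only if $D'(x_0)\ge0$. This says $x_0^2\ge f/(1+f)$, or $\zeta_U\ge\zeta^\star(f)$.

\paragraph{A necessary condition.} Let $\Lambda$ be regular. Suppose the JIT LP complements at a given price, direction and shock $\zeta_U\le\zeta^\star(f)$. By uniqueness, the equilibrium passive volume is continuous in the reservation margin $w'\in(f,w]$. It tends to zero as $w'\downarrow f$, because $m(x)<w'$ in equilibrium. Every $x\in(0,x_0]$ is therefore an equilibrium volume for some $w'\le w$. In particular, it is a best response to $q(x)=xC'(x)/(C'(x)-m(x))$.

Take the $w'$ that corresponds to $x_0$. The left derivative of $q(x)(w'-m(x))$ at $x_0$ is nonnegative. Since $C'(x_0)=w$, we have at $x_0$
\[
\frac{q'}{q}\ge\frac{m'}{w'-m}\ge\frac{m'}{w-m}=\frac1{x_0}.
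\]
So the share $x/q(x)$ has nonpositive derivative at $x_0$.

\paragraph{The lower bound.} Let $v-u=\tau=\log(\zeta_U/(1+f))$, so that $K=\zeta_U-1$. Suppose the JIT LP complements for buys at $u$ and for sells at $v$. Regard \eqref{eq:shares} as functions of $(u,v)$. The necessary condition gives $\partial_v\sigma_B\le0\le\partial_u\sigma_S$, that is,
\begin{equation}\label{eq:partials}
\partial_vh\ge\frac12-\frac{\zeta_U}{\zeta_U-1}\bigl(1-e^{-\tau/2+h}\bigr),\qquad
\partial_uh\ge\frac12-\frac{\zeta_U}{\zeta_U-1}\bigl(1-e^{-\tau/2-h}\bigr).
\end{equation}
Adding the two, we find that $H(u)=h(u,u+\tau)$ satisfies
\begin{equation}\label{eq:drift}
H'\ge\kappa+\frac{2\sqrt{\zeta_U(1+f)}}{\zeta_U-1}\,(\cosh H-1).
\end{equation}
If complementarity held throughout an interval of length $\tau+\tau/\kappa$, then $H$ would rise by at least $\tau$. This contradicts $|H|<\tau/2$.

\paragraph{The equality case.} At $\zeta_U=\zeta^\star(f)$ we have $\kappa=0$. Suppose \eqref{eq:drift} holds on all of $\R$. If $H(u_0)>0$, then $H'$ is bounded below by a positive constant to the right of $u_0$. If $H(u_0)<0$, the same holds to the left of $u_0$. Both contradict boundedness, so $H\equiv0$.

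The right-hand sides in \eqref{eq:partials} now vanish, and the left-hand sides sum to zero. Thus $\partial_u\log\bar p=\partial_v\log\bar p=1/2$. With $\bar p=e^{(u+v)/2}$, these equations read
\[
L(u)=L(u+\tau)=\frac{\int_u^{u+\tau}e^{s/2}L(s)\,ds}{\int_u^{u+\tau}e^{s/2}\,ds}.
\]
So $L$ is periodic, and its maximum equals a weighted average over a full period. Hence $L$ is constant.

Finally, suppose $\zeta^\star(\Lambda,f)=\zeta^\star(f)$. Outcomes are upper hemicontinuous and $x_0$ is continuous in the shock. So complementarity holds at $\zeta^\star(f)$ itself, and the preceding argument applies. \qed

\subsection{The Trader's Payoff on an Arbitrary Curve}

Fix a price and a direction. For $0<w<1+f$, let $V(w)$ be the trader's equilibrium payoff, and define
\begin{gather*}
S(w)=\max_x\,(wx-C(x)),\qquad I(w)=\max_q\bigl(\sqrt{qw}-\sqrt{J(q)}\bigr)_+^2,\\
Z=wV'-4V+5I-S .
\end{gather*}
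Here $S$ is his payoff without the JIT LP, and its left derivative is $x_0$. The function $I$ is an ironed version of $S$ that accounts for volumes the JIT LP skips. The functions $V$, $S$ and $I$ are suprema of convex functions of $w$, so they are convex. Statements involving derivatives are meant almost everywhere. The order $x_0$ shows that $V\ge S$. If $S(w)=0$, then $m\ge w$ everywhere, so $V(w)=0$.

Suppose the JIT LP complements at $w$ and $S(w)>0$. We then let $(q,x)$ be the equilibrium outcome with the largest $x$. It has $m<w\le M$. We call $\delta=M-w$ the \emph{overshoot}.

\begin{lemma}\label{lem:payoff}
We always have $I\le S$ and $wI'\le V$. Where the JIT LP complements,
\begin{equation}\label{eq:Z}
0\le S-I\le3Z,\qquad (wV'-2V)^2\le wV'Z .
\end{equation}
If also $S(w)>0$, put $A=1-m/w$ and $d=m/w-m/\sqrt{wM}$. Then
\begin{equation}\label{eq:fine}
Z\ge6qwAd,\qquad S-I\le(x-x_0)\delta .
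\end{equation}
If the JIT LP complements throughout $[w,2w]$, then $V(w)\le2S(2w)$.
\end{lemma}

\begin{proof}
The first two claims are trivial where $I=0$. Otherwise let $q$ attain $I(w)$, and take $\xi=q-\sqrt{qJ(q)/w}$. Since $m(\xi)\le J(q)/(q-\xi)$, we get $S(w)\ge\xi(w-m(\xi))\ge I(w)$. Optimality of $q$ gives $J'(q-)\le\sqrt{wJ(q)/q}$. Orders below $q$ meet a margin of at most $J'(q-)$. So $V\ge qw-\sqrt{qwJ(q)}$, which equals $wI'$ by the envelope theorem.

Now assume complementarity. Where $S=0$, all terms in \eqref{eq:Z} vanish. Otherwise the outcome $(q,x)$ gives $wV'=qw$ and $V=qwA$. By \eqref{eq:foc},
\[
I\ge qw\bigl(1-m/\sqrt{wM}\bigr)^2=qw(A+d)^2 .
\]
Since $C\ge0$ and $w\le M$, we have $S(w)\le(w/M)\max_\xi(M\xi-C(\xi))$. This maximum is attained at $x$, so
\[
S\le qw(1-m/M)^2\le qw(A+2d)^2 .
\]
It follows that
\[
Z\ge qw\bigl[(1-2A)^2+6Ad+d^2\bigr],\qquad S-I\le qw(2Ad+3d^2).
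\]
These give \eqref{eq:Z} and the first part of \eqref{eq:fine}. For the second part, convexity of $C$ gives $S\le x(w-m)+(x-x_0)\delta$. The inequality of arithmetic and geometric means gives $I\ge qw(1-m/w)(1-m/M)=x(w-m)$.

Finally, $V^2\le wV'I\le wV'S$, so $-(1/V)'\ge1/(wS)$ where $V>0$. Integrating over $[w,2w]$ gives $1/V(w)\ge(\log2)/S(2w)$.
\end{proof}

We next eliminate $V$ and $I$. Fix $a>0$. For a function $F$ of $w$, write $\hat F(y)=F(w)/w^2$ at $w=ae^y$. Let $y_0\in(\pi/2,\pi)$ solve $\tan y_0=-1/2$, and set
\[
\phi(y)=\sin y\quad(0\le y\le y_0),\qquad \phi(y)=e^{-2(y-y_0)}\sin y_0\quad(y\ge y_0).
\]
Then $\phi$ is $C^1$ and positive on $(0,\infty)$, and $\phi''+\phi\ge0$. Also $\phi'+2\phi\ge0$, with equality for $y\ge y_0$. For $Y\ge y_0$, define the linear functional
\[
\mathcal L_Y[F]=F(0)+\int_0^Y\phi''F\,dy+8\phi(Y)F(Y+\log2).
\]

\begin{lemma}\label{lem:linear}
If the JIT LP complements for all $w\in[a,2ae^Y]$, then $0\le\int_0^Y\phi\hat Z\,dy\le\mathcal L_Y[\hat S]$.
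\end{lemma}

\begin{proof}
We have $\hat Z=\hat V'-2\hat V+5\hat I-\hat S$ and $\hat V\ge\hat I'+2\hat I$. Two integrations by parts give
\begin{align*}
\int_0^Y\phi\hat Z&=\phi(Y)\hat V(Y)-\int_0^Y(\phi'+2\phi)\hat V+\int_0^Y\phi\,(5\hat I-\hat S)\\
&\le\phi(Y)\hat V(Y)+\hat I(0)+\int_0^Y(\phi''+\phi)\hat I-\int_0^Y\phi\hat S .
\end{align*}
Now use $\hat I\le\hat S$ and $\hat V(Y)\le8\hat S(Y+\log2)$.
\end{proof}

As $Y\to\infty$, we have $\mathcal L_Y[1]=O(e^{-2Y})$ and $\mathcal L_Y[e^y]\to\int_0^\infty\phi e^y\,dy>0$. Moreover, $\mathcal L_Y[F]=O(1)$ if $|F|\le e^y$, and $\mathcal L_Y[F]=O(Y)$ if $|F|\le e^{2y}$.

\subsection{Proof of Theorem \ref{thm:all}}

The constant product gives the upper bound on the infimum. Suppose the lower bound fails. Put $t=\sqrt f$, $a_0=2-\varepsilon/2$ and $a=a_0t$. Then along a sequence $f\to0$, there are curves $\Lambda$ on which the JIT LP complements at every price, in both directions, for all $w\in[a,\varepsilon/2]$.

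A subscript $u$ indicates the initial log price. Asymptotic notation refers to this sequence and is uniform in $u$. Constants may depend on $\varepsilon$.

\paragraph{Step 1: Averaging over prices.} For $T\le\varepsilon/4$, let $\omega_T$ be the probability density proportional to $\operatorname{sech}(u/T)$, and let $\ell_T=\omega_T*\Lambda$. This function is finite and positive, with $|\ell_T'|\le\ell_T/T$ and $|\ell_T''|\le\ell_T/T^2$. Put
\[
Y=\log\frac Ta,\qquad \mathcal Z_T(u)=\int_0^Y\phi\hat Z_u\,dy,\qquad \rho_T=T+\frac tT\log\frac Tt .
\]

\begin{lemma}\label{lem:avg}
There are constants $R$ and $T_0\le\varepsilon/4$ such that, in both directions and uniformly for $Rt\le T\le T_0$,
\[
\omega_T*\mathcal Z_T=O(\rho_T\ell_T\,t/T),\qquad |\ell_T'|\le\frac{\ell_T}{4T},\qquad \ell_T\asymp\ell_{T_0}.
\]
\end{lemma}

\begin{proof}
With the upper sign for buys, $S_u(w)=\int_{s>0}(w-1-f+e^{-s})_+e^{s/2}\Lambda(u\pm ds)$. Averaging over $u$ and substituting $r=1-e^{-s}$ gives
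\begin{equation}\label{eq:avgS}
(\omega_T*S_\cdot(w))(u)=\int_0^{w-f}(w-f-r)\,k(r)\,dr,
\end{equation}
where, for $r\le2T$,
\[
k(r)=(1-r)^{-3/2}\ell_T(u\mp\log(1-r))=\ell_T+\bigl(\tfrac32\ell_T\pm\ell_T'\bigr)r+O(\ell_Tr^2/T^2).
\]
For $a\le w\le2T$ we have $f/w\le w$. So \eqref{eq:avgS}, divided by $w^2$, equals
\[
\tfrac12\ell_T\pm\tfrac16\ell_T'w+O\bigl(\ell_T(w+w^2/T^2)\bigr).
\]
Lemma~\ref{lem:linear} and the estimates that follow it now give
\[
0\le\omega_T*\mathcal Z_T\le\pm\tfrac16a\,\ell_T'\,\mathcal L_Y[e^y]+O(\rho_T\ell_T\,t/T).
\]
For large $T/t$, the factor $\mathcal L_Y[e^y]$ lies between two positive constants. Using both signs, we get $|\ell_T'|=O(\rho_T\ell_T/T)$, and hence the first claim. Choosing $R$ large and $T_0$ small gives the second.

For the third, let $T\le T'\le2T$ lie in the stated range. The two bounds on the derivative give $\omega_{T'}*\ell_T=e^{O(\rho_T)}\ell_T$ and $\omega_T*\ell_{T'}=e^{O(\rho_T)}\ell_{T'}$. These convolutions are equal, so $\ell_{T'}=e^{O(\rho_T)}\ell_T$. The sum of $\rho_T$ over a dyadic sequence in $[Rt,T_0]$ is bounded, which proves the claim.
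\end{proof}

\paragraph{Step 2: Liquidity is nearly uniform at scale $t$.} Write $\ell=\ell_{Rt}$.

\begin{lemma}\label{lem:flat}
For any sequence of centers $u_f$, the measures $N_f(E)=\Lambda(u_f+tE)/(t\ell(u_f))$ converge vaguely to Lebesgue measure.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:avg}, $N_f[s,s+1]=O(e^{|s|/(4R)})$. By definition, $\int\omega_R\,dN_f=1$. So every subsequence has a vague limit point $N$, and $\int\omega_R\,dN=1$.

Scale $\Lambda$ so that $\ell(u_f)=1$, and consider buys at $u=u_f+tz$. Apply Lemma~\ref{lem:avg} with $T=\sqrt t$. It gives $\int_{|u-u_f|\le T}\mathcal Z_T\,du=O(\rho_Tt)=o(t)$. Hence $\hat Z\to0$ in $L^1$ on compact subsets of $\{(z,y):y>0\}$.

On such sets $\hat V$ is bounded, because $V(w)\le2S(2w)$. So the nonnegative function $\hat V'+2\hat V$ has bounded integral. By \eqref{eq:Z}, $(\hat V')^2\le(\hat V'+2\hat V)\hat Z$, and the Cauchy--Schwarz inequality gives $\hat V'\to0$ locally in $L^1$. Again by \eqref{eq:Z},
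\[
4\hat S-2\hat V=\hat Z-\hat V'+5(\hat S-\hat I)\to0
\]
locally in $L^1$. Therefore $\partial_y\hat S\to0$ in the sense of distributions.

In the limit, for almost every $z$, the function $b\mapsto\int_{s>0}(b-s)_+N(z+ds)$ is a multiple of $b^2$ on $b>a_0$. Differentiating twice shows that $N$ has constant density on $(z+a_0,\infty)$. Let $z\to-\infty$ and use the normalization.
\end{proof}

From now on we consider buys. Define the trader's \emph{bonus} by $B=V/w-x_0$.

\begin{lemma}\label{lem:local}
Uniformly in $u$ and in $a\le w\le3t$, with $\ell=\ell(u)$,
\[
\delta=o(t),\qquad x=\ell w+o(\ell t),\qquad B=o(\ell t).
\]
Moreover, $\ell t\delta\le Z$ and $S-I=o(Z)$ almost everywhere in this range.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flat}, uniformly for $\xi=O(\ell t)$,
\begin{equation}\label{eq:flat}
C'(\xi\pm)=\xi/\ell+o(t),\qquad m(\xi)=\xi/(2\ell)+o(t).
\end{equation}
In particular $x_0=\ell w+o(\ell t)$. The equilibrium outcome has $m<w$, so $x=O(\ell t)$. Then \eqref{eq:foc} gives $q=2\ell M+o(\ell t)$ and $V=\ell(w^2-\delta^2)+o(\ell t^2)$.

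The trader could instead order $2\ell w$. By \eqref{eq:flat}, every best response to this order is $\ell w+o(\ell t)$. Thus $V\ge\ell w^2-o(\ell t^2)$, and the first three estimates follow.

Now $A=\frac12+o(1)$ and $d=(\frac14+o(1))\delta/w$. By \eqref{eq:fine}, $Z\ge(\frac32+o(1))\ell w\delta\ge\ell t\delta$ and $S-I\le o(\ell t)\,\delta$.
\end{proof}

\paragraph{Step 3: The bonus survives a move of the initial price.} Fix constants with $a_0<a_1<a_2<a_2+\eta_0<2$. Put $\eta=\eta_0t$ and $c=(1+f)(1-e^{-\eta})$. For $w'\in[a_1t,a_2t]$, let
\[
w=c+e^{-\eta}w'=w'+\eta+O(t^2).
\]
A buyer with reservation margin $w$ at $u$ has the same limit price as a buyer with reservation margin $w'$ at $u+\eta$.

\begin{lemma}\label{lem:shift}
Uniformly in $u$,
\[
\int_{a_1t}^{a_2t}\bigl(B_u(w)-e^{\eta/2}B_{u+\eta}(w')\bigr)_+dw'\le o(1/t)\int_{a_1t}^{3t}(Z_u+Z_{u+\eta}).
\]
\end{lemma}

\begin{proof}
Let $x_*$ be the volume that moves the pool from $u$ to $u+\eta$. In the game at $u+\eta$, multiply volumes by $e^{\eta/2}$ and margins by $e^{-\eta}$. The result is the game at $u$ with the first $x_*$ units removed and with $C'$ lowered by $c$. We mark its quantities by tildes. Thus $\tilde\xi=\xi-x_*$, $\tilde w=w-c$, and $\tilde B=e^{\eta/2}B_{u+\eta}(w')$.

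Let $(q,x)$ be the outcome at $(u,w)$. Let $m$ and $\tilde m$ be the average margins of the volume $x$ in the two games. For $\xi\ge x$, define
\[
\mu(\xi)=\frac{C(\xi)-C(x)}{\xi-x},\qquad Q(\xi)=\frac{\xi\mu}{\mu-m},\qquad \gamma(\xi)=\frac{\xi m}{w(\mu-m)},
\]
with $\mu(x)=M$. Since $m(\xi)-m=(\xi-x)(\mu-m)/\xi$, the JIT LP weakly prefers $x$ to $\xi>x$ exactly when the order is at most $Q(\xi)$. So $q\le Q(\xi)$. We also have the identity
\[
Q(\xi)(w-m)/w=\xi-(\mu-w)\gamma(\xi).
\]
Hence, for every $\xi\ge x$,
\begin{equation}\label{eq:upper}
B_u(w)\le\xi-x_0-(\mu-w)\gamma(\xi).
\end{equation}

Define $\tilde Q$ and $\tilde\gamma$ in the same way from $\tilde\xi$, $\tilde\mu=\mu-c$, $\tilde m$ and $\tilde w$. By \eqref{eq:flat} and Lemma~\ref{lem:local}, $\tilde m=\tilde w/2+o(t)<\tilde w\le\tilde\mu$. The function $\tilde Q$ is continuous and tends to infinity. Let $\xi$ be its smallest minimizer on $[x,\infty)$. In the second game, an order below $\tilde Q(\xi)$ leads the JIT LP to stop no later than $x$, at a margin of at most $\tilde m$. Therefore
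\begin{equation}\label{eq:lower}
\tilde B\ge\xi-x_0-(\mu-w)\tilde\gamma(\xi).
\end{equation}
Put $\Delta=\mu(\xi)-w\ge0$. Then \eqref{eq:upper} and \eqref{eq:lower} give $B_u(w)-\tilde B\le\Delta\,(\tilde\gamma(\xi)-\gamma(\xi))$.

To bound $\Delta$, take $r$ with $\delta_u(w)<r\le t/2$. Let $(q'',x'')$ be the outcome of the second game at $\tilde w+r$, with $x''$ measured from $u$. Complementarity gives $C'(x'')\ge w+r>M$. So $x''>x$ and $q''\ge\tilde Q(x'')$.

We claim that $x''\ge\xi$. Otherwise $\tilde Q(x'')>\tilde Q(\xi)$. At the order $\tilde Q(\xi)$, the JIT LP is then indifferent between $x$ and $\xi$, and it strictly prefers both to $x''$. The average margin at $\xi$ is at least that at $x''$. So the JIT LP still strictly prefers $\xi$ to $x''$ at the larger order $q''$, a contradiction. By the claim and convexity of $C$,
\begin{equation}\label{eq:Delta}
\Delta\le r+\tilde\delta(\tilde w+r)\qquad\text{whenever }\delta_u(w)<r\le t/2 .
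\end{equation}

By Lemma~\ref{lem:local} we may take $r=o(t)$. This gives $\Delta=o(t)$. Since $x\le\xi\le x''$, it also gives $\xi=\ell w+o(\ell t)$. By \eqref{eq:flat}, both $\gamma(\xi)$ and $\tilde\gamma(\xi)$ equal $\ell(1+o(1))$. Thus $B_u(w)-\tilde B\le o(\ell)\Delta$.

Finally, by \eqref{eq:Delta}, $\Delta>2r$ implies $\delta_u(w)\ge r$ or $\tilde\delta(\tilde w+r)>r$. Integrate this inclusion over $w'$ and over $r$, noting that only $r=o(t)$ contributes. We obtain
\[
\int_{a_1t}^{a_2t}\Delta\,dw'=O(1)\int_{a_1t}^{3t}(\delta_u+\delta_{u+\eta}).
\]
The lemma follows from $\ell t\delta\le Z$ and $\ell(u+\eta)\asymp\ell(u)$.
\end{proof}

\paragraph{Step 4: The contradiction.} Reflecting $\Lambda$ exchanges buys and sells, and scaling it does not affect complementarity. We may therefore assume $\ell_{T_0}(0)=1$ and $\ell_{T_0}'(0)\le0$. Let a bar denote the average over $u$ with weight $\omega_{T_0}(u)$. Lemma~\ref{lem:avg} gives
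\begin{equation}\label{eq:Zbar}
\bar\ell=O(1),\qquad\int_{a_1t}^{3t}\bar Z=O(t^4).
\end{equation}
Let $\psi(w')=\psi_0(w'/t)$, where $\psi_0\ge0$ is a fixed nonzero smooth function supported in $(a_1,a_2)$. We derive three facts about $\bar B$.

First, average Lemma~\ref{lem:shift}. We have $e^{\eta/2}\omega_{T_0}(u-\eta)=(1+O(t))\,\omega_{T_0}(u)$ and $B_u=o(\ell t)$. So the average of $e^{\eta/2}B_{u+\eta}$ is $\bar B+o(t^2)$. With \eqref{eq:Zbar}, this gives
\begin{equation}\label{eq:one}
\int\psi(w')\bigl[\bar B(w)-\bar B(w')\bigr]dw'\le o(t^3).
\end{equation}

Second, $wI'\le V$ gives $B\ge(I-S)'$. Let $\chi(w')=\psi(w')\bigl((w/w')^3-1\bigr)$, so that $\chi\ge0$ and $\chi'=O(1/t)$. By Lemma~\ref{lem:local} and \eqref{eq:Zbar},
\begin{equation}\label{eq:two}
\int\chi\bar B\ge\int\chi'\,(\bar S-\bar I)\ge-o(t^3).
\end{equation}

Third, \eqref{eq:Z} gives $wV'-4V+4S=Z+5(S-I)\ge0$. Average this and substitute $\bar V=w(\bar S'+\bar B)$. Here $\bar V$ is convex and $\bar S$ is smooth by \eqref{eq:avgS}, so $\bar B$ is absolutely continuous. Using \eqref{eq:avgS} with $T=T_0$, we find for $a\le w\le2t$ that
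\begin{align*}
w^5\bigl(\bar B/w^3\bigr)'&\ge-\bigl(w^2\bar S''-3w\bar S'+4\bar S\bigr)\\
&=wf-\Bigl(\frac14+\frac{\ell_{T_0}'(0)}6\Bigr)w^3+O(t^4)\ \ge\ w\Bigl(t^2-\frac{w^2}4\Bigr)-O(t^4).
\end{align*}
Since $a_2+\eta_0<2$, the right-hand side is at least a positive constant times $t^3$ between $w'$ and $c+e^{-\eta}w'$. Integrating over this interval gives a constant $c_0>0$ with
\[
\bar B(w)-\bar B(w')\ge\bigl((w/w')^3-1\bigr)\bar B(w')+c_0t^2 .
\]
Multiply by $\psi(w')$, integrate, and apply \eqref{eq:two}. The left-hand side of \eqref{eq:one} is then at least $c_0t^3\int\psi_0-o(t^3)$. This contradicts \eqref{eq:one}. \qed

\subsection{Proof of Proposition \ref{prop:peg}}

Let $\theta>0$ be small, and put $c=(1+\theta)f$ and $D=1+1/\theta$. Set $C(x)=\max\{cx,x^{1+\theta}\}$ up to the point $x_{\max}$ at which the slope reaches $1+f$, and continue with slope $1+f$. To realize this function in both directions at $p=e^u$, place mass $e^{-s/2}dx$ at the log prices $u\pm s$, where $s=-\log(1+f-C'(x))>0$ and $x<x_{\max}$. This curve has finite reserves.

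By \eqref{eq:foc}, a positive best response $x$ lies beyond the kink of $C$. The corresponding order is strictly increasing in $x$, and it equals $Dx$ for $x\le x_{\max}$. So for $x$ between the kink and $x_{\max}$, the only candidate responses to the order $Dx$ are $x$ and $0$. They yield $x^{1+\theta}/\theta$ and $Dxc$. The first is strictly better when $x>x_c=((1+\theta)c)^{1/\theta}$, and $x_c<x_{\max}$ for small $\theta$. Margins are monotone in the order, so $0$ can be a best response only to orders of at most $Dx_c$.

Suppose $w\ge(1+\theta)^3D^\theta f$. Then $x_0=(w/(1+\theta))^{1/\theta}\ge Dx_c$, and the order $Dx_0$ pays the trader $D(wx_0-C(x_0))=wx_0$. An outcome with $x=0$ pays less than $Dx_cw\le wx_0$. An outcome with $0<x<x_0$ pays $D(wx-C(x))<wx_0$. So every equilibrium outcome has $x\ge x_0$.

As $\theta\to0$, the bound $(1+\theta)^3D^\theta f$ tends to $f$, which is the reservation margin at $\zeta_U=1+f$. For small $\theta$, the condition on $w$ therefore holds for all $\zeta_U\ge\zeta$. \qed

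\end{document}
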